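# Error Bounds for Derivative Estimates Based on Cross-Validated Spline Smoothing

Claude

*Autonomous unpublished manuscript*

Ragozin bounded the expected squared $L_2$ error in the $j$th derivative of the $2m$th order smoothing spline when the smoothing parameter is fixed in advance. We show that, for large samples on partitions of bounded mesh ratio, the minimum of his bound over the parameter is attained up to a constant by a parameter computed from the data alone. The errors may be any i.i.d. variables with mean zero and finite variance. The parameter minimizes the generalized cross-validation function with its trace multiplied by a sufficiently large constant. For unmodified generalized cross-validation, such errors $\varepsilon_i$, and $f$ in $W_2^k$, $j<k\le m$, we find the exact condition for the rate $n^{-2(k-j)/(2k+1)}$. It holds on uniform partitions if and only if $P(|\varepsilon_1|>v)=O(v^{-p})$ with $p=4k(2j+1)/(2k+1)$, and on all quasi-uniform partitions if and only if the same is true with $p+2$.

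## 1. Introduction

The derivatives of a function $f$ on $[0,1]$ can be recovered from a noisy sample $y_i=f(x_i)+\varepsilon_i$ by differentiating the $2m$th order smoothing spline $S_\lambda y$. Write $|g|_j$ for the $L_2$ norm of $g^{(j)}$. The main theorem of Ragozin [18, Theorem 5.8] concerns uniform partitions, uncorrelated errors of variance $\sigma^2$, and $j<k\le m$. For a fixed $\lambda\le1$ with $n\lambda^{1/2m}$ bounded below, it gives

$$E|f-S_\lambda y|_j^2\le C\Big\{(\lambda+n^{-2m})^{(k-j)/m}|f|_k^2+\frac{\sigma^2}{n\lambda^{(2j+1)/2m}}\Big\}.\tag{1.1}$$

The best $\lambda$ yields the rate $n^{-2(k-j)/(2k+1)}$, which is optimal in the sense of Stone [19]. Cox [5] and Utreras [20] obtained such bounds for more general knots and in several variables.

The best $\lambda$, however, depends on $k$, $|f|_k$, and $\sigma$. For practical use [18] recommends the generalized cross-validation (GCV) of Craven and Wahba [6], but (1.1) does not apply to a parameter which depends on the noise. Moreover, GCV monitors only the function values. A rare choice of a very small $\lambda$ does little harm to these, while its effect on $|f-S_\lambda y|_j^2$ is magnified by a factor of up to $n^{2j}$.

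The classical optimality theorems of K.-C. Li [14] and Kneip [12] concern the error in the function values. Lukas [15] treated stronger norms for the minimizer of the *expected* GCV function; see also [16]. Two results on the actual random parameter are closest to ours. H. Li and Werner [13] proved order optimality in expectation, in a strong norm, for unbiased risk estimation with Gaussian noise of known variance. Related bounds for a residual stopping rule are in [2]. Jahn and Kirilin [10] treated GCV for spectral cut-off, over a restricted range and with i.i.d. noise of finite variance, and obtained strong norm bounds in probability. These results do not decide whether the expectation bound (1.1) survives cross-validation when the noise has only a few moments.

In this paper we answer that question for partitions of bounded mesh ratio. We use the GCV function with its trace multiplied by a constant $\gamma\ge1$, a modification proposed in [7, 11]. Theorem 5.1 shows that if $\gamma$ exceeds a number depending only on $m$ and the mesh ratio, and $n$ is large, then the selected spline satisfies (1.1) *with the infimum over $\lambda$ on the right*. One spline does this for all $j$, $k$, $f$, and $\sigma$. No moment beyond the second is needed. The errors may be i.i.d., or more generally nondegenerate martingale differences, and the constant depends on them only through a measure of nondegeneracy. We do not compute the least admissible $\gamma$.

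For ordinary GCV ($\gamma=1$), minimized over all of $[0,\infty]$, the answer is different. Let the errors be i.i.d. with mean zero and finite variance, let $f$ be in $W_2^k$, $j<k\le m$, and put

$$p^*=\frac{4k(2j+1)}{2k+1}.\tag{1.2}$$

Theorem 7.5 shows that Ragozin's rate holds on uniform partitions if and only if $P(|\varepsilon_1|>v)=O(v^{-p^*})$. It holds on all quasi-uniform partitions if and only if this is true with $p^*+2$. With heavy tails the expected error in a derivative can even tend to infinity. We also show that some strengthening of Ragozin's hypothesis of uncorrelated errors is unavoidable if one procedure is to serve for several $k$.

The paper is arranged as follows. Section 2 contains the definitions and the estimates for a fixed parameter. Section 3 reduces the error bound for a random parameter to a single inequality, and Section 4 supplies estimates for quadratic forms in the errors. The upper bounds for modified and ordinary GCV are proved in Sections 5 and 6. Section 7 contains the lower bounds.

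## 2. Notation and Basic Properties of the Smoothing Matrices

Let $\Delta=\{0\le x_1<\dots<x_n\le1\}$, $n\ge2m$, and set

$$\bar\Delta=\max\{x_1,\ x_{i+1}-x_i,\ 1-x_n\},\qquad \underline\Delta=\min\{x_{i+1}-x_i\}.$$

We assume throughout that $\bar\Delta/\underline\Delta\le r$, so that $1/(2rn)\le\underline\Delta\le\bar\Delta\le2r/n$. A partition is *uniform* if $\bar\Delta=\underline\Delta$, and a sequence of partitions is *quasi-uniform* if one $r$ serves for all of them. We write $g_\Delta=[g(x_i)]$ and $\mathbf f=f_\Delta$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean (or operator) norm and inner product, and $e_i$ is the $i$th coordinate vector. In this section the positive constants $c,C$ depend only on $m$ and $r$.

For $0<\lambda<\infty$, the smoothing spline $S_\lambda z$ is the minimizer over $W_2^m[0,1]$ of

$$n^{-1}\|z-g_\Delta\|^2+\lambda|g|_m^2.$$

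Its limits $S_0z$ and $S_\infty z$ are the natural spline interpolant and the least squares polynomial of degree less than $m$. Define the symmetric matrix $K$ by

$$\langle Kz,z\rangle=n|S_0z|_m^2=n\min\{|g|_m^2:g_\Delta=z\}.$$

Its eigenvalues are $0=\rho_1=\dots=\rho_m<\rho_{m+1}\le\dots\le\rho_n$. Put

$$A_\lambda=(I+\lambda K)^{-1},\qquad U_\lambda=I-A_\lambda,\qquad \tau_\lambda=n^{-1}\operatorname{Tr}A_\lambda,$$

$$N(\lambda)=\min\{n,\max\{1,\lambda^{-1/2m}\}\}.$$

Then $S_\lambda=S_0A_\lambda$. The matrices $A_\lambda,U_\lambda$ have common eigenvectors, with eigenvalues $a_i(\lambda)=(1+\lambda\rho_i)^{-1}$ and $u_i=1-a_i$. For $0\le\lambda<\mu\le\infty$,

$$A_\lambda-A_\mu=(1-\lambda/\mu)A_\lambda U_\mu,\qquad U_\lambda A_\mu=(\lambda/\mu)A_\lambda U_\mu.\tag{2.1}$$

We need four known facts. Let $1\le N\le n$, $0\le j\le m$, and $1\le k\le m$. By [18, Theorems 3.2, 3.7 and Lemma 3.9],

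$$|g|_j^2\le CN^{2j}\big(n^{-1}\|g_\Delta\|^2+N^{-2m}|g|_m^2\big),\tag{2.2}$$

$$n^{-1}\|g_\Delta\|^2\le C\big(|g|_0^2+n^{-2k}|g|_k^2\big).\tag{2.3}$$

Sobolev's inequality on intervals of length $1/t$ gives

$$\sup g^2\le C\big(t|g|_0^2+t^{1-2k}|g|_k^2\big),\qquad t\ge1.\tag{2.4}$$

Finally, by [18, Theorems 2.5 and 2.10], for each $f$ in $W_2^k$ there is a $g$ in $W_2^m$ with

$$|f-g|_i\le CN^{i-k}|f|_k\quad(0\le i\le k),\qquad |g|_m\le CN^{m-k}|f|_k.\tag{2.5}$$

The next lemma is also essentially known (cf. [5, 20]). We include a proof because we need it on the whole range of $\lambda$.

**LEMMA 2.6.** *Let $0\le\lambda\le\infty$ and $N=N(\lambda)$. Then*

(i) $(A_\lambda)_{ii}\le CN/n$ *and* $cN\le\operatorname{Tr}A_\lambda\le CN$;

(ii) $\rho_{m+1}\ge1$, *and* $ci^{2m}\le\rho_i\le Ci^{2m}$ *for* $i>m$;

(iii) $|S_\lambda z|_j^2\le Cn^{-1}N^{2j}\langle A_\lambda z,z\rangle$ *for* $0\le j\le m$;

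(iv) $A_\lambda\le CA_{t^{-2m}}$ *for* $N\le t\le n$.

*Proof.* For $g=S_\lambda z$ and $\lambda<\infty$ we have $\|g_\Delta\|^2+n\lambda|g|_m^2=\langle A_\lambda z,z\rangle$. With (2.2) this proves (iii) for $\lambda\ge n^{-2m}$, the case $\lambda=\infty$ following by continuity. If $n^{-2m}\le\lambda\le1$, apply (2.4) with $t=N$, $k=m$ to $S_\lambda e_i$. This gives $(A_\lambda)_{ii}^2\le C(N/n)(A_\lambda)_{ii}$. The upper bounds in (i) follow, and they extend to the other $\lambda$ because $A_\lambda$ decreases in $\lambda$ and $A_\lambda\le I$.

By Taylor's formula, $S_0z$ is uniformly within $|S_0z|_m$ of a polynomial of degree less than $m$. Hence $\|z\|^2\le\langle Kz,z\rangle$ for $z\perp\ker K$, and $\rho_{m+1}\ge1$. For $i>m$, taking $\lambda=1/\rho_i$ gives $i/2\le\operatorname{Tr}A_\lambda\le C\rho_i^{1/2m}$.

For the upper bound on $\rho_i$, choose $i$ knots at mutual distances at least $1/(4ri)$. Center at each a scaled smooth bump of radius $1/(8ri)$, equal to one on the middle half of its support. Each bump $\phi$ has $\|\phi_\Delta\|^2\ge cn/i$ and $|\phi|_m^2\le Ci^{2m-1}$. The supports do not overlap, so the minimax principle gives $\rho_i\le Ci^{2m}$.

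Now $a_1=1$, and for $\lambda\le1$ we have $a_i\ge1/2$ when $i\le cN$. This completes (i). For $\lambda<n^{-2m}$, (iii) follows from (2.2) and $n|g|_m^2\le\rho_n\|g_\Delta\|^2$. In (iv), either $\lambda\ge t^{-2m}$, or else $t=n$ and $A_{t^{-2m}}\ge cI$. ∎

From now on $0\le j\le m$, and $f$ is a continuous function in $W_2^j$. For $1\le N\le n$ and $\lambda=N^{-2m}$ set

$$b(N)=\|U_\lambda\mathbf f\|^2,\qquad \beta_j(N)=|f-S_\lambda\mathbf f|_j^2+N^{2j}b(N)/n.$$

Our error bounds will be stated in terms of

$$R_j(f)=\min_{1\le N\le n}\big\{\beta_j(N)+\sigma^2N^{2j+1}/n\big\}.\tag{2.7}$$

This quantity involves the actual bias of $f$ and no smoothness class. It is at most a constant times the best value of (1.1).

**PROPOSITION 2.8.** (i) *If $f$ is in $W_2^k$, $\max(j,1)\le k\le m$, then $\beta_j(N)\le CN^{2(j-k)}|f|_k^2$. Consequently*

$$R_j(f)\le C\inf_{0<\lambda\le1}\Big\{(\lambda+n^{-2m})^{(k-j)/m}|f|_k^2+\frac{\sigma^2}{n\lambda^{(2j+1)/2m}}\Big\}.\tag{2.9}$$

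(ii) *If $1\le N\le N'\le n$, then $\beta_j(N')\le C\beta_j(N)$.*

*Proof.* Use the function $g$ of (2.5) as a competitor in the definition of $S_\lambda\mathbf f$. By (2.3),

$$n^{-1}b(N)+\lambda|S_\lambda\mathbf f|_m^2\le n^{-1}\|(f-g)_\Delta\|^2+\lambda|g|_m^2\le CN^{-2k}|f|_k^2.$$

Applying (2.2) to $g-S_\lambda\mathbf f$ proves (i).

For (ii) let $\lambda'=N'^{-2m}$. By (2.1), $S_{\lambda'}\mathbf f-S_\lambda\mathbf f=(1-\lambda'/\lambda)S_{\lambda'}U_\lambda\mathbf f$. So Lemma 2.6(iii) and $b(N')\le b(N)$ settle the case $j=0$.

For $j\ge1$, note that $\beta_j(N')^{1/2}$ is a seminorm in $f$. Write $f=(f-g)+g$ with $g=S_\lambda\mathbf f$. By (i) with $k=j$, the first summand contributes at most $C|f-g|_j^2$. For the second, (2.1) gives

$$U_{\lambda'}g_\Delta=(\lambda'/\lambda)A_{\lambda'}U_\lambda\mathbf f,\qquad g-S_{\lambda'}g_\Delta=(\lambda'/\lambda)S_{\lambda'}U_\lambda\mathbf f.$$

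Its contribution is therefore at most $C(N/N')^{4m}N'^{2j}b(N)/n\le CN^{2j}b(N)/n$. ∎

## 3. Error Bounds for a Random Parameter

The data are $y=\mathbf f+\sigma\xi$ with $\sigma>0$. We consider two hypotheses.

**(IID)** The $\xi_i$ are independent and have a common distribution, not depending on $n$, with mean zero and variance one.

**(MD)** The $\xi_i$ are adapted to a filtration $(\mathcal F_i)$, and for some $\kappa>0$

$$E(\xi_i\mid\mathcal F_{i-1})=0,\qquad E(\xi_i^2\mid\mathcal F_{i-1})\le1,\qquad E(\min(\xi_i^2,1)\mid\mathcal F_{i-1})\ge2\kappa.$$

The first implies the second, with $2\kappa=E\min(\xi_1^2,1)$. Put $s=\|\xi\|^2/n$. Under (MD) we have $Es\le1$, and Azuma's inequality gives $P(s<\kappa)\le e^{-\kappa^2n/2}$.

For $\gamma\ge1$ and $n>\gamma m$ the cross-validation function is

$$V_\gamma(\lambda)=\frac{\|U_\lambda y\|^2}{(1-\gamma\tau_\lambda)^2}.\tag{3.1}$$

It is minimized over all $\lambda\le\infty$ with $\gamma\tau_\lambda<1$. When $\gamma=1$ we include $\lambda=0$ by continuity. A minimizer exists, since for $\gamma>1$ the function either vanishes identically or tends to infinity at the left end of its domain. Any measurable choice of minimizer is allowed below. The set of minimizers is unchanged when $y$ is scaled, so *we take $\sigma=1$ in all proofs*.

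We shall compare a random parameter with one which balances bias and variance at the knots, as is done in [2, 10]. Let $N$ attain the minimum in (2.7). Let $N_0$ be the least number in $[N,n]$ with $b(N_0)\le N_0$, or $N_0=n$ if there is none. Put $\lambda_0=N_0^{-2m}$ and $b_0=b(N_0)$. If $N_0>N$, then $N_0\le b_0$ by continuity. Hence Proposition 2.8(ii) shows that in every case

$$\beta_j(N_0)+N_0^{2j+1}/n\le CR_j(f),\qquad\text{and}\quad b_0\le N_0\ \text{ unless } N_0=n.\tag{3.2}$$

Let $t_l=\min(2^lN_0,n)$, $l=0,1,\dots$, stopping at the first $l$ with $t_l=n$. Given a random $\hat\lambda$ in $[0,\infty]$, put $\hat N=N(\hat\lambda)$ and

$$\Omega_0=\{\hat N\le N_0\},\qquad\Omega_l=\{t_{l-1}<\hat N\le t_l\}\quad(l\ge1).$$

These events partition the sample space, and $\hat N\le t_l\le N_0+2\hat N$ on $\Omega_l$. The quantity to be controlled is

$$\Phi=\|U_{\hat\lambda}\mathbf f\|^2+\langle A_{\hat\lambda}\xi,\xi\rangle+s\hat N.$$

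**LEMMA 3.3.** *Assume* (MD). *Suppose that $\|U_{\hat\lambda}y\|\le M\|U_{\lambda_0}y\|$, and that there are random variables $Z_l\ge0$ with $EZ_0\le MN_0$ and*

$$\Phi\le M(b_0+sN_0+Z_l)\qquad\text{on }\Omega_l\cap\{s\ge\kappa\}.\tag{3.4}$$

*Then, with $C=C(m,r,\kappa,M)$,*

$$E|f-S_{\hat\lambda}y|_j^2\le C\Big(R_j(f)+n^{-1}\sum_{l\ge1}t_l^{2j}EZ_l\Big).$$

*Proof.* Write $S_{\hat\lambda}y-S_{\lambda_0}\mathbf f=S_{\hat\lambda}\xi+(S_{\hat\lambda}-S_{\lambda_0})\mathbf f$. Apply (2.1) to the smaller and the larger of $\hat\lambda,\lambda_0$. Then Lemma 2.6(iii) gives

$$|S_{\hat\lambda}y-S_{\lambda_0}\mathbf f|_j^2\le Cn^{-1}t_l^{2j}(\Phi+b_0)\qquad\text{on }\Omega_l.$$

On $\{s<\kappa\}$ the first hypothesis gives $\Phi\le C(b_0+n)$. This event therefore contributes at most $Cn^{2j-1}(b_0+n)e^{-\kappa^2n/2}\le C(b_0+1)/n$ to the expectation.

On $\Omega_l\cap\{s\ge\kappa\}$ with $l\ge1$ we have $N_0<n$, so $b_0\le sN_0/\kappa$, while $\Phi\ge st_l/2$. If $t_l/N_0$ exceeds a suitable constant, the terms $b_0+sN_0$ in (3.4) can thus be absorbed on the left, and $\Phi+b_0\le CZ_l$. For the other $l$, including $l=0$, we have $t_l\le CN_0$. In both cases

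$$t_l^{2j}(\Phi+b_0)\le C\big(N_0^{2j}(b_0+sN_0)+t_l^{2j}Z_l\big).$$

Take expectations over these disjoint events and use (3.2). ∎

## 4. Estimates for Quadratic Forms in the Errors

The first estimate says that, with only two moments, a nonnegative quadratic form is very unlikely to be much larger than a large multiple of its own diagonal part. The proof adapts the stopping time method of Hoffmann-Jørgensen [9].

**LEMMA 4.1.** *Assume* (MD). *If $A$ is symmetric and nonnegative definite, $q\ge1$ is an integer, and $v>0$, then*

$$P\Big(\langle A\xi,\xi\rangle>2q\sum_iA_{ii}\xi_i^2+2q^2v\Big)\le\big(2v^{-2}\operatorname{Tr}A^2\big)^q.$$

*Proof.* Let $Q(a,b)=2\sum_{a<i<l\le b}A_{il}\xi_i\xi_l$. For fixed $a$ this is a martingale in $b$, and

$$E(Q(a,n)^2\mid\mathcal F_a)\le4\sum_{i<l}A_{il}^2\le2\operatorname{Tr}A^2.$$

Put $\nu_0=0$, and let $\nu_{h+1}$ be the first $b>\nu_h$ with $Q(\nu_h,b)>v$, or $\infty$ if there is none. Doob's inequality, applied conditionally on each event $\{\nu_h=a\}$, gives $P(\nu_q\le n)\le(2v^{-2}\operatorname{Tr}A^2)^q$.

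Suppose $\nu_q=\infty$. Then $\{1,\dots,n\}$ splits into at most $q-1$ singletons $\{\nu_h\}$ and at most $q$ complementary intervals. On each interval the off-diagonal part of the form is at most $v$. Split $\xi$ accordingly. The triangle inequality for the seminorm $\langle A\,\cdot,\cdot\rangle^{1/2}$ and the Cauchy–Schwarz inequality give $\langle A\xi,\xi\rangle\le2q(\sum A_{ii}\xi_i^2+qv)$. ∎

For ordinary GCV we cannot afford the factor $2q$, and the tails of the errors enter. Under (IID) put $\psi(v)=E(\xi_1^2;\,|\xi_1|>v)$ and consider the condition

$$P(|\xi_1|>v)=O(v^{-p}),\qquad v\to\infty.\tag{$T_p$}$$

For $p>2$ this is equivalent to $\psi(v)=O(v^{2-p})$. For $p\le2$ both statements hold automatically. We write $Q_H(\xi)=\sum_{i\ne l}H_{il}\xi_i\xi_l$.

We use two standard inequalities for $p\ge2$. Rosenthal's inequality for independent centered vectors in a Hilbert space [17] is

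$$E\Big\|\sum X_i\Big\|^p\le C_p\Big\{\Big(\sum E\|X_i\|^2\Big)^{p/2}+\sum E\|X_i\|^p\Big\}.$$

The decoupling inequality [4, Theorem 3.1.1] states that, for independent $\xi_i$ and an independent copy $\tilde\xi$ of $\xi$,

$$E|Q_H(\xi)|^p\le C_pE\Big|\sum_{i\ne l}H_{il}\xi_i\tilde\xi_l\Big|^p.$$

**LEMMA 4.2.** *Assume* (IID) *and $(T_p)$ with $p\ge2$. Let $1\le t\le n$ and $\eta,M>0$. The following hold with $C$ depending only on $p,\eta,M$, and the distribution of $\xi_1$.*

(i) *If $\|z\|=1$, then $E(\langle z,\xi\rangle^2-\eta t)_+\le Ct^{1-p/2}$.*

(ii) *If $H$ is symmetric, $\|H\|\le M$, and $\operatorname{Tr}H^2\le Mt$, then $E(|Q_H(\xi)|-\eta t)_+\le Ct^{1-p/2}$.*

(iii) *If $\sum d_i=0$ and $|d_i|\le Mt/n$, then $E(|\sum d_i\xi_i^2|-\eta t)_+\le C(1+\sum|d_i|)\,n^{1-p/2}$.*

*Proof.* We repeatedly use $(x-a)_+\le x^qa^{1-q}$ for $x\ge0$, $a>0$, $q\ge1$. For $p=2$, parts (i) and (iii) are immediate, and (ii) follows from $EQ_H^2\le2Mt$. So let $p>2$.

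For $v\ge1$, let $\xi_i'$ be $\xi_i1_{\{|\xi_i|\le v\}}$ minus its mean, and let $\xi''=\xi-\xi'$. Then

$$E\xi_i'^2\le1,\qquad E\xi_i''^2\le Cv^{2-p},\qquad E|\xi_i'|^p\le C\log2v,\qquad E|\xi_i'|^{p+2}\le Cv^2.$$

For (i) take $v=t^{1/2}$. Rosenthal's inequality gives $E|\langle z,\xi'\rangle|^{p+2}\le Ct$, so $E(2\langle z,\xi'\rangle^2-\eta t)_+\le Ct^{1-p/2}$. Also $2E\langle z,\xi''\rangle^2\le Ct^{1-p/2}$.

For (ii) take $v=t^{(p-1)/(p-2)}$. The variables $\xi_i\xi_l-\xi_i'\xi_l'$, $i<l$, are orthogonal, with second moments at most $Cv^{2-p}$. Hence

$$E|Q_H(\xi)-Q_H(\xi')|\le C(tv^{2-p})^{1/2}=Ct^{1-p/2}.$$

Let $h_i\le M$ be the length of the $i$th row of $H$. Decouple, and apply Rosenthal's inequality to each of the two sequences in turn. The result is

$$E|Q_H(\xi')|^p\le C\Big\{\Big(\sum h_i^2\Big)^{p/2}+(1+E|\xi_1'|^p)^2\sum h_i^p\Big\}\le C(t^{p/2}+t\log^22t)\le Ct^{p/2}.$$

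Thus $E(|Q_H(\xi')|-\eta t)_+\le Ct^{1-p/2}$, and (ii) follows.

Part (iii) is an estimate of Fuk–Nagaev type [8]. Choose $0<\alpha\le1$ with $2+2\alpha<p$. Then choose $0<\omega\le1$ with $\alpha\eta/(M\omega)\ge p/2$. Put $Y_i=\xi_i^21_{\{\xi_i^2\le\omega n\}}$ and $X_i=d_i(Y_i-EY_i)/t$. Since $\sum d_i=0$,

$$\sum d_i\xi_i^2=t\sum X_i+\sum d_i(\xi_i^2-Y_i).$$

The last sum has mean absolute value at most $\psi(\sqrt{\omega n})\sum|d_i|\le Cn^{1-p/2}\sum|d_i|$. Further, $|X_i|\le M\omega$ and

$$\sum EX_i^2\le M^2n^{-\alpha}E|\xi_1|^{2+2\alpha}\le Cn^{-\alpha}.$$

With $\theta=\alpha\log n/(M\omega)$ it follows that

$$Ee^{\pm\theta\sum X_i}\le\exp\Big((M\omega)^{-2}e^{\theta M\omega}\sum EX_i^2\Big)\le C.$$

Therefore $tE(|\sum X_i|-\eta)_+\le Cn\theta^{-1}e^{-\theta\eta}\le Cn^{1-p/2}$. ∎

## 5. Error Bounds for Modified Cross-Validation

We can now prove the first main theorem.

**THEOREM 5.1.** *There is a number $\gamma_0=\gamma_0(m,r)$ with the following property. Let $\gamma\ge\gamma_0$, let $\Delta$ have mesh ratio at most $r$ and $n\ge n_0(m,r,\gamma)$ points, and let the errors satisfy* (MD). *If $\hat\lambda$ minimizes $V_\gamma$, then for $0\le j\le m$, every continuous $f$ in $W_2^j$, and every $\sigma>0$,*

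$$E|f-S_{\hat\lambda}y|_j^2\le CR_j(f),\qquad C=C(m,r,\gamma,\kappa).$$

*In particular, if $f$ is in $W_2^k$, $\max(j,1)\le k\le m$, then*

$$E|f-S_{\hat\lambda}y|_j^2\le C\inf_{0<\lambda\le1}\Big\{(\lambda+n^{-2m})^{(k-j)/m}|f|_k^2+\frac{\sigma^2}{n\lambda^{(2j+1)/2m}}\Big\},\tag{5.2}$$

*which is $O(n^{-2(k-j)/(2k+1)})$ for fixed $f$ and $\sigma$.*

*Proof.* We verify the hypotheses of Lemma 3.3. Take $q=2m+2$, and with $A=A_{t_l^{-2m}}$ set

$$W_l=\Big(\langle A\xi,\xi\rangle-2q\sum A_{ii}\xi_i^2-\kappa t_l\Big)_+.$$

Since $\operatorname{Tr}A^2\le Ct_l$, Lemma 4.1 gives

$$EW_l\le C\int_{\kappa t_l}^\infty(t_l/v^2)^q\,dv\le Ct_l^{-2m-1}.\tag{5.3}$$

Write $\hat a=\langle A_{\hat\lambda}\xi,\xi\rangle$. On $\Omega_l\cap\{s\ge\kappa\}$ we have $\kappa t_l\le st_l\le s(N_0+2\hat N)$. So by Lemma 2.6(i) and (iv),

$$\hat a\le C_0(s\hat N+sN_0+W_l),\qquad \operatorname{Tr}A_{\hat\lambda}\ge c_0\hat N,\tag{5.4}$$

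where $C_0,c_0$ depend only on $m$ and $r$. We take $\gamma_0=\max\{2,(10C_0+2)/c_0\}$.

The point $\lambda_0$ may lie outside the domain of $V_\gamma$, so we use a substitute. Let $N_1=\min(N_0,c_1n/\gamma)$ and $\lambda_1=N_1^{-2m}$. Here $c_1=c_1(m,r)$ is so small that $\gamma\tau_{\lambda_1}\le1/2$, and $n\ge\gamma/c_1$. Since $\lambda_0\le\lambda_1\le C\lambda_0$, we have $U_{\lambda_1}\le CU_{\lambda_0}$, and $b_1=b(N_1)\le Cb_0$. Put $D(\lambda)=\|U_\lambda y\|^2$. As $(1-x)^{-2}\le1+6x$ on $[0,1/2]$,

$$D(\hat\lambda)\le V_\gamma(\lambda_1)\le(1+6\gamma\tau_{\lambda_1})D(\lambda_1)\le CD(\lambda_0).\tag{5.5}$$

This is the first hypothesis of Lemma 3.3. To prove (3.4) we distinguish two cases.

*Case 1: $\hat\lambda\le\lambda_1$.* Let $x=\gamma(\tau_{\hat\lambda}-\tau_{\lambda_1})$, so that $0\le x<1$. From $V_\gamma(\hat\lambda)\le V_\gamma(\lambda_1)$ we get $D(\hat\lambda)\le(1-x)D(\lambda_1)$. By (2.1), $U_{\lambda_1}^2-U_{\hat\lambda}^2\le2U_{\lambda_1}^2A_{\hat\lambda}$. Hence

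$$xD(\lambda_1)\le D(\lambda_1)-D(\hat\lambda)\le4b_1+4\hat a.$$

On the other hand $U_{\lambda_1}^2\ge I-2A_{\hat\lambda}$, so

$$D(\lambda_1)\ge\tfrac12\|U_{\lambda_1}\xi\|^2-b_1\ge\tfrac12ns-\hat a-b_1.$$

Together these give

$$\tfrac12\gamma s\,(\operatorname{Tr}A_{\hat\lambda}-\operatorname{Tr}A_{\lambda_1})\le5(b_1+\hat a).$$

Insert (5.4). Since $\gamma c_0/2\ge5C_0+1$, we obtain $s\hat N\le C(b_0+sN_0+W_l)$. The same bound then holds for $\hat a$, and $\|U_{\hat\lambda}\mathbf f\|^2\le b_1$. Thus $\Phi\le C(b_0+sN_0+W_l)$.

*Case 2: $\hat\lambda>\lambda_1$.* Here $\hat N\le N_0$ and $l=0$. In view of (5.4), only $\|U_{\hat\lambda}\mathbf f\|^2$ remains to be estimated.

Let $\mathcal M$ be the set of numbers $2^i\lambda_1\le1$, $i\ge0$. It has at most $CN_0$ elements. Let $\mu$ be the largest of them not exceeding $\hat\lambda$. Either $\hat\lambda\le2\mu$ or $\mu>1/2$, and since $\rho_{m+1}\ge1$ we have $U_{\hat\lambda}\le3U_\mu$ in both cases. By (5.5) and $D(\lambda_1)\le2b_1+2ns$,

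$$D(\mu)-D(\lambda_1)\le6\gamma\tau_{\lambda_1}D(\lambda_1)\le C(b_0+sN_0).$$

For each element $\mu$ of $\mathcal M$, let $\zeta_\mu$ be the component of $\xi$ along a fixed unit vector parallel to $(U_\mu^2-U_{\lambda_1}^2)\mathbf f$. Since $0\le U_\mu^2-U_{\lambda_1}^2\le U_\mu$,

$$D(\mu)-D(\lambda_1)\ge\|U_\mu\mathbf f\|^2-b_1-2\|U_\mu\mathbf f\|\,|\zeta_\mu|\ge\tfrac12\|U_\mu\mathbf f\|^2-b_1-2\zeta_\mu^2.$$

Therefore $\|U_{\hat\lambda}\mathbf f\|^2\le C(b_0+sN_0+\sum_{\mathcal M}\zeta_\mu^2)$.

We have proved (3.4) with $Z_0=W_0+\sum_{\mathcal M}\zeta_\mu^2$ and $Z_l=W_l$ for $l\ge1$. As $E\zeta_\mu^2\le1$, we have $EZ_0\le CN_0$. By (5.3), $\sum_{l\ge1}t_l^{2j}EZ_l\le C$. Since $R_j(f)\ge1/n$, the theorem follows from Lemma 3.3 and (2.9). ∎

## 6. Error Bounds for Ordinary Cross-Validation

Now let $\gamma=1$. Then $V_1(\lambda)=\|B_\lambda y\|^2$, where

$$B_\lambda=U_\lambda/(1-\tau_\lambda),\qquad B_0=nK/\operatorname{Tr}K.$$

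The matrix $I-B_\lambda$ is the nil-trace smoother used by K.-C. Li [14]. Let $w_i(\lambda)$ be the eigenvalues of $B_\lambda$, and put

$$G_\lambda=B_\lambda^2-I,\qquad d_i(\lambda)=(G_\lambda)_{ii}-n^{-1}\operatorname{Tr}G_\lambda.$$

In the next two lemmas the constants depend only on $m$ and $r$.

**LEMMA 6.1.** *Let $0\le\lambda\le\infty$ and $N=N(\lambda)$.*

(i) $U_\lambda\le B_\lambda\le CI$, *and* $B_\lambda\le CU_\lambda$ *if* $\lambda\ge n^{-2m}$.

(ii) $cN\le\operatorname{Tr}G_\lambda\le CN$, $\ \operatorname{Tr}G_\lambda^2\le CN$, *and* $|d_i(\lambda)|\le CN/n$.

(iii) *If $\Delta$ is uniform, then* $\sum_i|d_i(\lambda)|\le C$.

*Proof.* By continuity we may assume $0<\lambda<\infty$. For $i>n/2$ we have $\rho_i\ge c\rho_n$, hence $u_i\ge cu_n$. So $1-\tau_\lambda\ge cu_n$. Also $u_n\ge c$ if $\lambda\ge n^{-2m}$. This proves (i).

Next, $|w_i^2-1|\le C(a_i+N/n)$. For $\lambda\ge n^{-2m}$ this follows from $w_i-1=(\tau_\lambda-a_i)/(1-\tau_\lambda)$, and for smaller $\lambda$ it holds because $N=n$. With Lemma 2.6(i) it yields the upper bounds in (ii). Since $\sum w_i=n$ and $w_1=0$, we have $\operatorname{Tr}G_\lambda=\sum(w_i-1)^2\ge1$. If $\lambda\le1$, then

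$$w_i\le Cu_i/u_n\le C\rho_i(\lambda+1/\rho_n)\le C(i/N)^{2m}.$$

Thus $w_i\le1/2$ for $i\le cN$, and the lower bound follows.

For (iii), let $h$ be the spacing. Define $\langle\tilde Kz,z\rangle$ as the minimum of $n\int(g^{(m)})^2$ over one period, taken among $nh$-periodic interpolants of $z$. The matrix $\tilde K$ is circulant and $\tilde K\ge K$. Interpolation by disjoint bumps gives $\|\tilde K\|\le Cn^{2m}\le C\rho_n$.

Suppose the derivatives of $S_0z$ of orders $0,\dots,m-1$ vanish at $x_1$ and $x_n$. Then its restriction to $[x_1,x_n]$, extended by zero to $[x_1,x_1+nh]$, is a periodic interpolant. Hence the nonnegative form $\tilde K-K$ vanishes on a subspace of codimension at most $2m$, and so has rank at most $2m$.

Let $\tilde B=(I-(I+\lambda\tilde K)^{-1})/(1-\tau_\lambda)$. Then $\|\tilde B\|\le Cu_n/(1-\tau_\lambda)\le C$. The matrix $B_\lambda^2-\tilde B^2$ has bounded norm and rank at most $4m$, so the absolute values of its diagonal entries have bounded sum. Since $\tilde B^2$ has constant diagonal, (iii) follows. ∎

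The next lemma replaces $[0,\infty]$ by a finite set. We write $\lambda^*=N(\lambda)^{-2m}$.

**LEMMA 6.2.** *For $0<\delta\le1$ there is a finite set $\Lambda\subset(0,\infty)$ with the following properties. For each $t$, at most $C/\delta$ of its points $\mu$ have $t\le N(\mu)\le2t$. To each $\lambda$ in $[0,\infty]$ there corresponds a $\mu$ in $\Lambda$ with $c\le N(\lambda)/N(\mu)\le C$ and*

$$|w_i(\lambda)^2-w_i(\mu)^2|\le C\delta\,w_i(\mu)^2\big(a_i(\mu^*)+N(\mu)/n\big),\qquad1\le i\le n.\tag{6.3}$$

*Proof.* Use the variable $\theta=\log\{(\lambda+n^{-2m})/(\lambda+1)\}$, which ranges over $[-2m\log n,0]$. It satisfies

$$\tfrac12\lambda^*\le e^\theta\le2\lambda^*,\qquad\lambda\,d\theta/d\lambda\ge c\min(\lambda n^{2m},1,1/\lambda).$$

For $i\le m$ we have $w_i=0$. For $i>m$,

$$\lambda\frac{d}{d\lambda}\log w_i=a_i-\bar a,\qquad\bar a=n^{-1}\sum_{l>m}w_la_l.$$

If $n^{-2m}\le\lambda\le1$, then $|a_i-\bar a|\le a_i+CN(\lambda)/n$. If $\lambda<n^{-2m}$, then both $a_i$ and $\bar a$ lie in $[a_n,1]$, so $|a_i-\bar a|\le C\lambda n^{2m}$. If $\lambda>1$, then $\lambda a_l(\lambda)\le1/\rho_l\le2a_l(1)$ for $l>m$, so $\lambda|a_i-\bar a|\le C(a_i(1)+1/n)$. In all three ranges

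$$|d\log w_i/d\theta|\le C\big(a_i(\lambda^*)+N(\lambda)/n\big).$$

The right side is bounded, and it changes by at most a constant factor on a $\theta$-interval of length one. Let $\Lambda$ correspond to the points $\theta=-\delta,-2\delta,\dots$ in the interior of the range. Integration from the nearest such point gives (6.3). ∎

**THEOREM 6.4.** *Assume* (IID) *and $(T_p)$ with $p\ge2$. Let $\Delta$ have mesh ratio at most $r$ and $n\ge2m$ points, and let $\hat\lambda$ minimize $V_1$ over $[0,\infty]$. Then for $0\le j\le m$, every continuous $f$ in $W_2^j$, and every $\sigma>0$,*

$$E|f-S_{\hat\lambda}y|_j^2\le C\big(R_j(f)+\sigma^2n^{2j+1-p/2}\big).\tag{6.5}$$

*If $\Delta$ is uniform, then*

$$E|f-S_{\hat\lambda}y|_j^2\le C\big(R_j(f)+\sigma^2n^{2j-p/2}\big),\tag{6.6}$$

*where the last term is to be multiplied by $\log n$ if $p=4j+2$. The constants depend only on $m,r,p$, and the distribution of $\xi_1$.*

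*Proof.* First, $\|U_{\hat\lambda}y\|\le\|B_{\hat\lambda}y\|\le\|B_{\lambda_0}y\|\le C\|U_{\lambda_0}y\|$, as required in Lemma 3.3.

For a fixed $\mu$ we have the identity

$$V_1(\mu)-\|\xi\|^2=\|B_\mu\mathbf f\|^2+s\operatorname{Tr}G_\mu+2\langle B_\mu^2\mathbf f,\xi\rangle+Q_{G_\mu}(\xi)+\sum d_i(\mu)\xi_i^2.$$

Let $\zeta_\mu$ be the component of $\xi$ along a unit vector parallel to $B_\mu^2\mathbf f$, and put

$$F_\mu=\|B_\mu\mathbf f\|^2+sN(\mu),$$

$$Y_\mu=\zeta_\mu^2+|Q_{G_\mu}(\xi)|+|Q_{A_{\mu^*}}(\xi)|+\Big|\sum d_i(\mu)\xi_i^2\Big|.$$

We have $2|\langle B_\mu^2\mathbf f,\xi\rangle|\le\frac12\|B_\mu\mathbf f\|^2+C\zeta_\mu^2$. So Lemmas 6.1 and 2.6(i) give

$$cF_\mu-CY_\mu\le V_1(\mu)-\|\xi\|^2\le C(F_\mu+Y_\mu),\qquad\langle A_{\mu^*}\xi,\xi\rangle\le C(F_\mu+Y_\mu).\tag{6.7}$$

These inequalities hold for every $\xi$ and $\mu$. Let $\mu$ now be the point of $\Lambda$ corresponding to $\hat\lambda$. By (6.3) and (6.7),

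$$|V_1(\hat\lambda)-V_1(\mu)|\le C\delta\big(F_\mu+\langle A_{\mu^*}\xi,\xi\rangle\big)\le C\delta(F_\mu+Y_\mu).$$

Fix $\delta=\delta(m,r)$ so small that this $C\delta$ is at most half the constant $c$ in (6.7). Then $V_1(\hat\lambda)\le V_1(\lambda_0)$ implies $F_\mu\le C(F_{\lambda_0}+Y_{\lambda_0}+Y_\mu)$.

By Lemma 6.1(i), $F_{\lambda_0}\le C(b_0+sN_0)$. By Lemmas 6.2 and 2.6(iv), $U_{\hat\lambda}\le CB_\mu$ and $A_{\hat\lambda}\le CA_{\mu^*}$, so that $\Phi\le C(F_\mu+Y_\mu)$. We conclude that

$$\Phi\le C_1(b_0+sN_0+Y_{\lambda_0}+Y_\mu).\tag{6.8}$$

Let $\Lambda_l$ consist of $\lambda_0$ and the points of $\Lambda$ which correspond to some $\lambda$ with $N(\lambda)$ in the range defining $\Omega_l$. All its points satisfy $N(\mu)\le Ct_l$. For $l\ge1$ it has at most $C$ points, and $\sum_{\Lambda_0}N(\mu)\le CN_0$. Set

$$\eta=\frac{\kappa}{8C_1},\qquad Z_l=\sum_{\mu\in\Lambda_l}(Y_\mu-\eta t_l)_+.$$

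On $\Omega_l\cap\{s\ge\kappa\}$ we have $Y_{\lambda_0}+Y_\mu\le2\eta t_l+2Z_l$ and $2C_1\eta t_l\le sN_0/4+\Phi/2$. Thus (6.8) implies (3.4).

Lemma 4.2, applied with $\eta/4$ to the four terms of $Y_\mu$, gives

$$EZ_l\le C\sum_{\mu\in\Lambda_l}\Big(t_l^{1-p/2}+n^{1-p/2}\sum_i|d_i(\mu)|\Big).$$

By Lemma 6.1, the inner sum is at most $CN(\mu)$ in general and at most $C$ for uniform $\Delta$. In particular $EZ_0\le CN_0$.

For uniform $\Delta$ the remainder in Lemma 3.3 is therefore at most $Cn^{-1}\sum_lt_l^{2j+1-p/2}$. This is $O(n^{2j-p/2})$, $O(n^{-1}\log n)$, or $O(n^{-1})$, according as $p$ is less than, equal to, or greater than $4j+2$. Since $R_j(f)\ge1/n$, we have (6.6). For general $\Delta$ there is the additional term $Cn^{-p/2}\sum_lt_l^{2j+1}\le Cn^{2j+1-p/2}$, and (6.5) follows. ∎

## 7. Necessity of the Conditions on the Errors

The last terms in (6.5) and (6.6) have a simple source. At certain knots, one error of order $\sqrt n$ forces GCV to come close to interpolation.

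**LEMMA 7.1.** *Assume* (IID). *Fix $\sigma>0$, $0<\eta<1$, and a continuous $f$ in $W_2^j$. For a quasi-uniform sequence of partitions, let $J_n$ be the set of $i$ with $\min_\lambda\|B_\lambda e_i\|\le1-\eta$. If $\hat\lambda$ minimizes $V_1$, then there are $c,L>0$ such that for all large $n$*

$$E|f-S_{\hat\lambda}y|_j^2\ge c\,(\#J_n)\,n^{2j-1}\psi(L\sqrt n).$$

*Proof.* For $i$ in $J_n$ consider the event

$$|\xi_i|>L\sqrt n,\qquad\sum_{l\ne i}\xi_l^2\le2n.$$

These events are disjoint if $L\ge2$. On the $i$th of them $y=\xi_i(e_i+z)$, with $\|z\|\le(\sqrt2+\sup|f|)/L$. Since $\hat\lambda$ minimizes $\|B_\lambda(e_i+z)\|$ and $\|B_\lambda\|\le C$, for large $L$ we have

$$1-C\hat N/n\le(U_{\hat\lambda})_{ii}\le\|B_{\hat\lambda}e_i\|\le1-\eta/2.$$

Hence $\hat N\ge cn$. For large $n$ this gives $\hat\lambda\rho_n\le C$, so $A_{\hat\lambda}\ge2c_2I$ with $c_2=c_2(m,r,\eta)>0$.

Let $g=S_{\hat\lambda}(e_i+z)$. For large $L$ we have $g(x_i)\ge c_2$. Lemma 2.6(iii) gives $|g|_0^2\le C/n$ and $|g|_1^2\le Cn$. Let $\omega>0$ be a small constant. If $j\ge1$, use (2.4) with $k=j$ and $t=\omega n$. If $j=0$, use it with $k=1$ and $t=n/\omega$. In either case the term not involving $|g|_j$ is at most $C\omega\le c_2^2/2$. So $|g|_j^2\ge cn^{2j-1}$, with $c$ independent of $L$.

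It follows that $|S_{\hat\lambda}y|_j^2\ge c\xi_i^2n^{2j-1}\ge cL^2$. For large $L$ this exceeds $4|f|_j^2$, and then $|f-S_{\hat\lambda}y|_j^2\ge\frac14c\,\xi_i^2n^{2j-1}$. The condition $\sum_{l\ne i}\xi_l^2\le2n$ is independent of $\xi_i$ and has probability at least $1/2$. Take expectations and sum over $i$. ∎

It remains to find such knots. For a uniform partition the first knot will do, while for other partitions a fixed fraction of the knots may qualify.

**LEMMA 7.2.** (i) *For a sequence of uniform partitions there is an $\eta>0$ such that $1\in J_n$ for all large $n$.*

(ii) *There is a quasi-uniform sequence for which, with $\eta=1/2$, we have $\#J_n\ge cn$ for all large $n$.*

*Proof.* (i) Let $h$ be the spacing, and fix a small $\nu$ in $(0,1)$. Choose $\lambda$ so that $n\lambda h^{1-2m}=\nu^{-2m}$. Then $N(\lambda)/n\to\nu$. Put $\pi_0=0$ and

$$\pi_l=\inf\Big\{\sum_{i=1}^lg(i)^2+\nu^{-2m}\int_0^l(g^{(m)})^2:\ g(0)=1\Big\}.$$

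This sequence is nondecreasing, and a bump at the origin shows that it has a finite limit $\pi_\infty$. Since $A_\lambda^{-1}=I+\lambda K$,

$$1/(A_\lambda)_{ii}=\min\{\|g_\Delta\|^2+n\lambda|g|_m^2:\ g(x_i)=1\}.$$

Rescale, and split the functional at $x_i$. This gives

$$1/(A_\lambda)_{11}=1+\pi_{n-1},\qquad1/(A_\lambda)_{ii}\ge1+\pi_{i-1}+\pi_{n-i}.$$

With $\alpha=1/(1+\pi_\infty)$, we obtain as $n\to\infty$

$$(A_\lambda)_{11}\to\alpha,\qquad\limsup2\tau_\lambda\le\frac2{1+2\pi_\infty}=\frac{2\alpha}{2-\alpha}\le\alpha+\alpha^2.\tag{7.3}$$

By (7.3) and Lemma 2.6(i), $c\nu\le\alpha\le C\nu$. The same lemma now provides an $M>1$, independent of $\nu$, such that $(A_{M\lambda})_{11}\le\frac12(A_\lambda)_{11}$ for large $n$. By (2.1), $A_\lambda-A_{M\lambda}\le MA_\lambda U_\lambda$. Hence $(A_\lambda U_\lambda)_{11}\ge(A_\lambda)_{11}/(2M)$. Using $U_\lambda^2=I-A_\lambda-A_\lambda U_\lambda$ and (7.3), we find

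$$\limsup\big\{\|U_\lambda e_1\|^2-(1-\tau_\lambda)^2\big\}\le\alpha^2-\frac{\alpha}{2M}.\tag{7.4}$$

For small $\nu$ the right side is negative, and then $\limsup\|B_\lambda e_1\|<1$.

(ii) Let $r\ge4$, $x_1=0$, and $x_n=1$. Let the first $\lfloor n/r\rfloor$ gaps have length $rh$ and the others length $h$. Then $1/(2n)\le h\le2/n$. In the rest of this proof the constants depend on $m$ only.

Interpolation by bumps gives $\|K\|\le Cn^{2m}$, and $K_{ii}\le Cn(rh)^{1-2m}$ for $i\le n/r$. If $n/r<i\le n-m$, the $m$th difference of $S_0e_i$ at $x_i,\dots,x_{i+m}$ equals $\pm1$. Its modulus is at most $Ch^{m-1/2}|S_0e_i|_m$, so $K_{ii}\ge cn^{2m}$. Thus $n^{-1}\operatorname{Tr}K\ge cn^{2m}$ for large $n$. For $i\le n/r$ it follows that

$$\|B_0e_i\|^2\le\frac{\|K\|K_{ii}}{(n^{-1}\operatorname{Tr}K)^2}\le Cr^{1-2m}.$$

This is at most $1/4$ if $r=r(m)$ is large. ∎

Combining these lemmas with Theorem 6.4, we arrive at the second main theorem.

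**THEOREM 7.5.** *Assume* (IID). *Fix $\sigma>0$, integers $0\le j<k\le m$, and any $f$ in $W_2^k$. Let $\hat\lambda$ minimize $V_1$ over $[0,\infty]$, and let $p^*=4k(2j+1)/(2k+1)$. Consider the relation*

$$E|f-S_{\hat\lambda}y|_j^2=O\big(n^{-2(k-j)/(2k+1)}\big),\qquad n\to\infty.\tag{7.6}$$

(i) *For any given sequence of uniform $n$-point partitions, $n\ge2m$,* (7.6) *holds if and only if $(T_{p^*})$ holds.*

(ii) *Relation* (7.6) *holds for every quasi-uniform sequence if and only if $(T_{p^*+2})$ holds.*

*Proof.* Note that $2j-p^*/2=-2(k-j)/(2k+1)$, and that $R_j(f)=O(n^{2j-p^*/2})$ by (2.9). Sufficiency in (ii) is thus (6.5) with $p=p^*+2$. If $j\ge1$, then $2<p^*<4j+2$, and sufficiency in (i) is (6.6) with $p=p^*$. If $j=0$, then $p^*<2$, and we use (6.6) with $p=2$, whose last term is $O(n^{-1}\log n)$.

Conversely, suppose (7.6) holds. In case (i), Lemmas 7.1 and 7.2(i) give $\psi(L\sqrt n)=O(n^{1-p^*/2})$. In case (ii), the partitions of Lemma 7.2(ii) give $\psi(L\sqrt n)=O(n^{-p^*/2})$. Since $\psi$ is monotone, these imply $(T_{p^*})$ and $(T_{p^*+2})$, respectively. ∎

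*Remark.* For the first derivative of the cubic spline ($m=k=2$, $j=1$) the two exponents are $24/5$ and $34/5$. Student errors with five degrees of freedom therefore give the optimal rate on uniform partitions. On the partitions of Lemma 7.2(ii), the same errors make the expected squared error at least $c\sqrt n$, by Lemma 7.1. With three degrees of freedom it is at least $c\sqrt n$ even on uniform partitions. Theorem 5.1 gives $O(n^{-2/5})$ in all these cases.

Finally we show that (MD) cannot be weakened to absence of correlation, whatever method is used. The argument lets the noise imitate a signal, in the spirit of Bakushinskii [1] and of the lower bounds for adaptation in [3].

**PROPOSITION 7.7.** *Let $0\le j<k$ and $\sigma=1$, and take a quasi-uniform sequence of partitions. Suppose estimators $\tilde f_n(y)$ satisfy*

$$E|f-\tilde f_n|_j^2\le C_2n^{-2(k-j)/(2k+1)}$$

*for standard normal independent errors and all $f$ with $|f|_k\le1$. Then there is a $c>0$ such that, for each large $n$, some uncorrelated errors of mean zero and variance one give*

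$$E|f-\tilde f_n|_j^2\ge cn^{-2(k-j)/(2k+1)}\qquad\text{at }f=0.$$

*Proof.* Let $\phi$ be smooth and supported in $(0,1)$, with $|\phi|_k=1$. Put $N=\lfloor\delta n^{1/(2k+1)}\rfloor$. Let $F$ be chosen uniformly from the $2N$ functions $\pm N^{1/2-k}\phi(Nx-l)$, $0\le l<N$. Then $|F|_k=1$ and $|F|_j^2=|\phi|_j^2N^{2(j-k)}$. Fix $\delta$ so small that $|F|_j^2\ge4C_2n^{-2(k-j)/(2k+1)}$. The supports for different $l$ are disjoint, so the covariance $\Sigma$ of $F_\Delta$ satisfies $\|\Sigma\|\le CnN^{-2k-1}\le M$, with $M$ independent of $n$.

With probability $1/(1+M)$ let $\xi=F_\Delta+Z$, where $Z$ is a standard normal vector independent of $F$. Otherwise let $\xi$ be centered normal with covariance $I-\Sigma/M$. Then $\xi$ has mean zero and covariance $I$. Moreover,

$$(1+M)\,E|\tilde f_n(\xi)|_j^2\ge\tfrac12E|F|_j^2-E|F-\tilde f_n(F_\Delta+Z)|_j^2\ge C_2n^{-2(k-j)/(2k+1)}.\qquad∎$$

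Thus no single procedure attains Ragozin's rates for two different values of $k$ uniformly over $|f|_k\le1$ and over all uncorrelated errors of unit variance.
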